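\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\pliminf}{plim\,inf}
\DeclareMathOperator*{\plimsup}{plim\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
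\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Optimality of Approximate Message Passing under a Nearly Linear Query Budget for Spiked Matrix Models with an Arbitrary Noise Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-one signal is observed in additive rotationally invariant noise. Dudeja, Liu and Ma proved that orthogonal approximate message passing (OAMP) has the least error among entrywise iterative algorithms with a fixed number of iterations. We remove the restrictions on the form of the algorithm and on the regularity of the spectrum, and we let the budget grow almost linearly in the dimension $N$. The competing algorithms have unlimited computing power. They make $k$ adaptive matrix--vector products or resolvent solves, at any fixed polynomial precision. We show that they see the noise spectrum only at resolution $1/k$: for $\log N/N\ll\eta\ll1$, the state evolution of the spectrum smoothed at scale $\eta$ bounds their error from below, round by round, if $k\ll1/\eta$, and a version of OAMP attains it if $k\gg1/\eta$. When the eigenvalues are quantiles of, or independent samples from, a regular density, the original OAMP state evolution therefore stays optimal for all $k=o(N/\log N)$. When they form $D$ clusters, it stays optimal for $k\ll D$, while for $k\gg D$ the error drops to zero. The main tool is a reflection, found by the Borsuk--Ulam theorem, that randomizes the signal in the eigenbasis of the data without changing the answer to any query.
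\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the recovery of a vector $x\in\R^N$ from the spiked matrix
\begin{equation}\label{eq:model}
Y=\frac{\theta}{N}xx^\top+W,
\end{equation}
where $\theta>0$ is fixed and $W$ is symmetric noise. We ask how small the error can be for an algorithm that may compute anything, but can apply $Y$ to only $k$ vectors.

\paragraph{Wigner Noise Model} For Gaussian $W$ the Bayes risk is known \cite{LM}, and approximate message passing (AMP) does not always attain it. Lower bounds have been proved for several classes of algorithms.
\begin{itemize}
\item \emph{First Order Methods.} Bayes AMP is optimal among first order methods with a fixed number of iterations, by work of Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MWu}.
\item \emph{Low-Degree Polynomials.} It is also optimal among polynomials of constant degree \cite{MWein}, of degree $o(N^{1/60})$ \cite{Li} and, at a stable fixed point, of degree $o(N)$ \cite{FJSW}.
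\item \emph{Matrix--Vector Queries.} Simchowitz, El Alaoui and Recht \cite{SER} showed that locating a uniformly random spike takes order $\log N$ adaptive products.
\end{itemize}

\paragraph{Rotationally Invariant Noise Model} Here $W$ has Haar distributed eigenvectors and a general spectrum. Fan \cite{Fan} analyzed AMP for this noise, and Barbier, Camilli, Mondelli and S\'aenz \cite{BCMS} discovered that it helps to apply a nonlinear function to the eigenvalues of $Y$. A general replica prediction for trace ensembles appears in \cite{BCMX}.

The closest work is that of Dudeja, Liu and Ma \cite{DLM}. They introduced an OAMP algorithm with a two-parameter state evolution and proved that its $t$-th iterate is optimal within a class of $t$-step algorithms \cite[Theorem 2]{DLM}. In that class $t$ is fixed, iterates are processed by entrywise Lipschitz maps, and the functions applied to $Y$ do not depend on $N$. The noise spectrum must converge to a H\"older density. For a centered prior without side information, the class is too weak to improve on the zero estimator, and \cite{DLM} lists spectral initialization and a diverging number of iterations as open directions. Later work carries the algorithm, with a spectral start, and the replica prediction over to rectangular matrices \cite{CLM,CSB}.

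\paragraph{Our Contributions} We allow any bounded deterministic spectrum and any i.i.d.\ prior with finite variance.
\begin{itemize}
\item We attach a state evolution to the spectrum smoothed at a scale $\eta$, and we give an OAMP algorithm that follows it using $k\gg1/\eta$ products (Theorem~\ref{thm:upper}).
\item We prove that no algorithm with $k\ll1/\eta$ queries beats this state evolution, either after a given number of rounds or in the limit (Theorem~\ref{thm:lower}). The algorithm may be randomized, discontinuous and non-separable. It may solve shifted linear systems in $Y$, and it may be told $o(N)$ arbitrary bits about the instance. Spectral initializations and randomly started iterations are covered.
\item In the setting of \cite{DLM}, this extends their theorem from $O(1)$ entrywise iterations to $o(N/\log N)$ unrestricted queries, provided the eigenvalues are evenly spread (Corollary~\ref{cor:smooth}). Some proviso is necessary: under weak convergence of the spectrum alone, any diverging budget can be enough for vanishing error (Corollary~\ref{cor:cluster}).
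\end{itemize}

\paragraph{Related Techniques} A standard tool for query lower bounds with rotationally invariant matrices is the reduction of Chewi et al.\ \cite{Chewi} to block Krylov methods; see also \cite{DEM}. It replaces $k$ queries by a Krylov space of dimension about $k^2$, so it stops at $k\approx\sqrt N$. The reflection in Section~\ref{sec:reflect} is what takes us past this point. We borrow the conditioning of Haar matrices from the analysis of vector AMP \cite{RSF,Tak}, and our identity \eqref{eq:sum} is a pathwise form of the rule by which that algorithm adds precisions. Bounding likelihood ratios only until the algorithm has learned too much is an idea from \cite{SER}. The Borsuk--Ulam theorem is a classical source of lower bounds in approximation theory \cite{Pin}.

\paragraph{Organization} Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:ideas} derives the lower bound from three propositions. The appendices contain all remaining proofs.

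\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm and $\xb=x/\|x\|$. The relation $a_N\ll b_N$ means $a_N/b_N\to0$. The symbols $\pliminf$ and $\plimsup$ denote limits in probability as $N\to\infty$. Constants $c,C>0$ do not depend on $N$ and may change from line to line. For a probability measure or bounded function $\chi$ on $\R$, we denote by $\chi^\eta$ its convolution with the density of $\eta\sC$, where $\sC$ is a standard Cauchy variable.

\section{Preliminaries}\label{sec:prelim}
\subsection{Signal and Noise Models}
The following assumption is in force throughout.
\begin{assumption}\label{ass}
The signal $x$ and the side information $a$ have i.i.d.\ rows $(x_i,a_i)$ distributed as $(\sX,\sA)\sim\pi$. Here $\sA$ takes values in a Euclidean space, $\E\sX^2=1$ and $\E\Var(\sX|\sA)>0$. The noise is $W=O\Lambda O^\top$, where $O$ is Haar orthogonal and independent of $(x,a)$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$ is deterministic with $\|\Lambda\|_\op\le C_0$. We set $B=C_0+2\theta+1$.
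\end{assumption}
In \cite{DLM} the signal only has to converge empirically. We need it to be random, since an unrestricted algorithm could have a deterministic signal built in.

\subsection{The Spectrum at a Finite Resolution}
Let $\mu_N=N^{-1}\sum_i\delta_{\lambda_i}$ and $S_N(z)=\int(z-\lambda)^{-1}\mu_N(d\lambda)$, so that $\mu_N^\eta(\lambda)=-\Im S_N(\lambda+\I\eta)/\pi$.

\begin{definition}[Profile]\label{def:profile}
A \emph{resolution} is a sequence $\eta=\eta_N$ with $\log N/N\ll\eta\ll1$. Put
\[
\phi_N(\lambda)=|1-\theta S_N(\lambda+\I\eta)|^2,
\]
and let $\Phi_N$ be the value of $\phi_N$ at a random point with density $\mu_N^\eta$. The noise has \emph{profile $\Phi$ at resolution $\eta$} if $\Phi_N\to\Phi$ in distribution on $[0,\infty]$.
\end{definition}
A profile always exists along a subsequence, because $[0,\infty]$ is compact. The function $S_N/(1-\theta S_N)$ is the Stieltjes transform of a probability measure, namely the spectral measure of $\Lambda+\theta11^\top/N$ at the vector $1/\sqrt N$. Taking imaginary parts gives $\int\mu_N^\eta/\phi_N=1$, and so $\E[1/\Phi]\le1$.

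\subsection{Gaussian Channels and State Evolution}
With $\sZ\sim\mathcal N(0,1)$ independent of $(\sX,\sA)$, define for $\gamma,\rho\ge0$
\begin{align*}
m(\gamma)&=\E\Var(\sX\mid\sqrt\gamma\,\sX+\sZ,\sA), & F_\pi(\gamma)&=\frac1{m(\gamma)}-1-\gamma,\\
\ell(\rho)&=\E\frac1{\Phi+\rho}, & F_\Phi(\rho)&=\frac1{\ell(\rho)}-1-\rho.
\end{align*}
The function $m$ is positive and continuous, and $m'=-\E[\Var(\sX\mid\cdot)^2]$ on $(0,\infty)$ \cite{GWSV}. Also $\ell'=-\E(\Phi+\rho)^{-2}$. By Jensen's inequality, $F_\pi$ and $F_\Phi$ are non-decreasing; they are also continuous and non-negative. The function $F_\Phi$ is strictly increasing unless $\Phi$ is constant, in which case $F_\Phi$ is constant. We will use the formula of Ma and Ping \cite{MP} (see also \cite[Lemma 2]{DLM}): over square integrable $f=f(\sqrt\gamma\,\sX+\sZ;\sA)$,
\begin{equation}\label{eq:dmmse}
\min\big\{\E(\sX-f)^2:\ \E[\sZ f]=0\big\}=\frac1{1+F_\pi(\gamma)}.
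\end{equation}

The \emph{state evolution} and its \emph{barrier} are
\begin{equation}\label{eq:SE}
\gamma_0=0,\quad\rho_t=F_\pi(\gamma_{t-1}),\quad\gamma_t=F_\Phi(\rho_t),\qquad
\gamma_+=\inf\{\gamma\ge0:F_\Phi(F_\pi(\gamma))<\gamma\}.
\end{equation}
We set $\inf\emptyset=\infty$ and $m(\infty)=0$. If $\Phi=\infty$ almost surely, we set $F_\Phi=\infty$ and $\gamma_t=\gamma_+=\infty$ for $t\ge1$. The sequence $\gamma_t$ increases to the smallest fixed point of $F_\Phi\circ F_\pi$, or to infinity if there is none. This limit equals $\gamma_+$ whenever the slope at that fixed point is less than one.

\section{Main Results}\label{sec:main}
\subsection{Query Algorithms}
Fix a precision exponent $\kappa\ge4$, as large as desired.

\begin{definition}[Query Algorithm]\label{def:alg}
A query algorithm knows $\pi,\theta,\Lambda$ and sees $a$ and a random seed. It keeps a subspace $\mathcal S\subset\R^N$, initially $\{0\}$, and performs $k=k_N\ge1$ operations. Each one is chosen by an arbitrary measurable rule from everything seen so far, and is of one of two kinds.
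\begin{itemize}
\item \emph{Insertion.} The algorithm adds a vector of its choice to $\mathcal S$.
\item \emph{Query.} The algorithm picks $v\in\mathcal S$ with $\|v\|\le1$. It also picks $\Psi(\lambda)=\lambda$ (a \emph{product}), or the real or imaginary part of $(\lambda-z)^{-1}$ with $\Im z\ge N^{-\kappa}$. It receives
\[
y=\Psi(Y)v+N^{-\kappa}n,
\]
where $n\sim\mathcal N(0,I_N)$ is a fresh rounding error, and $y$ is added to $\mathcal S$.
\end{itemize}
The output $\hat x$ is an arbitrary measurable function of everything seen. The algorithm has \emph{$t$ rounds} if its operations always split into $t$ consecutive groups, each made of insertions followed by queries. It uses $b_N$ \emph{bits of advice} if it is first told the value of some function of $(x,a,Y)$ and the seed with range $\{0,1\}^{b_N}$.
\end{definition}
Any method that multiplies $Y$ by $k$ adaptively chosen vectors at this precision is a query algorithm with $2k$ operations. A single round can insert many vectors and run a block rational Krylov method on them. A $t$-step iterative algorithm in the sense of \cite{DLM} is approximated to any accuracy by a $t$-round query algorithm with $k=O(1)$: replace its continuous matrix denoisers by polynomials.

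\subsection{The OAMP Algorithm at a Finite Resolution}
For $\rho>0$, define the matrix denoiser
\begin{equation}\label{eq:filter}
\Psi_\rho=1-\frac{T_\rho^\eta}{\int T_\rho^\eta\,d\mu_N},\qquad\text{where}\quad T_\rho=\frac{\phi_N}{\phi_N+\rho}.
\end{equation}
It is the optimal denoiser of \cite{DLM}, built from the smoothed spectrum instead of a limiting one. A round of our algorithm maps the current iterate $z$ to $\Psi_\rho(Y)f(z;a)$, where $f$ acts entrywise and nearly attains \eqref{eq:dmmse}, and then rescales the result. Appendix~\ref{app:upper} gives the details and proves the following theorem.

\begin{theorem}\label{thm:upper}
Suppose the noise has profile $\Phi$ at resolution $\eta$, and $k\eta\to\infty$. Fix $\eps>0$.
\begin{enumerate}
\item For every fixed $t\ge1$, there is a $t$-round algorithm with $k$ operations, whose queries are all products, such that
$\plimsup\|\hat x-x\|^2/N\le m(\gamma_t)+\eps$.
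It uses no advice if $m(0)<1$, and at most $\eps N$ bits if $m(0)=1$.
\item For some fixed $t$, such an algorithm with at most $\eps N$ bits of advice has
$\plimsup\|\hat x-x\|^2/N\le m(\gamma_+)+\eps$.
\end{enumerate}
\end{theorem}
Letting $\eps\to0$ slowly gives the errors $m(\gamma_t)$ and $m(\gamma_+)$ with $o(N)$ bits of advice. The advice only serves to leave a symmetric starting point or an unstable fixed point. If $m(0)<1$ and $\gamma_t\to\gamma_+$, none is needed.

\subsection{An Optimality Result}
Our main result is the converse.

\begin{theorem}\label{thm:lower}
Suppose the noise has profile $\Phi$ at resolution $\eta$, and $k\eta\to0$. Let $\hat x$ be the output of any query algorithm with $k$ operations and $o(N)$ bits of advice.
\begin{enumerate}
\item If the algorithm has $t$ rounds, with $t\ge1$ fixed, then
\[
\pliminf\ \min_{c\in\R}\frac{\|c\hat x-x\|^2}{N}\ \ge\ m(\gamma_t).
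\]
\item With no restriction on the number of rounds, the same holds with $m(\gamma_+)$ on the right.
\end{enumerate}
\end{theorem}
Because of the minimum over $c$, the bound is meaningful for symmetric priors too, where the sign of $x$ cannot be learned.

\subsection{Smooth v.s.\ Clustered Spectra}
Let $\mu$ be a compactly supported H\"older continuous density, as in \cite{DLM}. Let $S_\mu$ be its Stieltjes transform, $\phi(\lambda)=|1-\theta S_\mu(\lambda+\I0)|^2$ and $\mathsf\Lambda\sim\mu$. For $\Phi=\phi(\mathsf\Lambda)$, the recursion \eqref{eq:SE} is the state evolution of \cite[Proposition 1]{DLM}, whose parameter is $\omega_t=\gamma_t/(1+\gamma_t)$. Under the hypotheses of that proposition, $m(\gamma_t)$ is the error of their optimal OAMP algorithm after $t$ iterations.

\begin{corollary}\label{cor:smooth}
Both bounds of Theorem~\ref{thm:lower} hold with $\Phi=\phi(\mathsf\Lambda)$ in each of the following cases.
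\begin{enumerate}
\item $k\ll\min\{1/\Delta_N,\ N/\log N\}$, where $\Delta_N$ is the Kolmogorov distance between $\mu_N$ and $\mu$.
\item $k\ll N/\log N$, and the $\lambda_i$ are the $N$-quantiles of $\mu$, or are i.i.d.\ samples from $\mu$ independent of $(O,x,a)$.
\end{enumerate}
If also $k\to\infty$, both bounds are attained within the class of algorithms in Theorem~\ref{thm:lower}.
\end{corollary}
Weak convergence of $\mu_N$ to $\mu$ implies $\Delta_N\to0$. So for i.i.d.\ signals with $m(0)<1$, the case $k=O(1)$ already contains \cite[Theorem 2]{DLM}. Since $N$ products read all of $Y$, the range in the second case is within a logarithmic factor of the point where the budget stops being a restriction. The range $1/\Delta_N$ in the first case cannot be enlarged.

\begin{corollary}\label{cor:cluster}
Let $m(0)<1$ and $1\ll D\ll N/\log N$. Let $\lambda_i$ be the quantile of $\mu$ at level $\lceil iD/N\rceil/D$, so that $\Delta_N\le2/D$. If $k\ll D$, the bounds of Corollary~\ref{cor:smooth} hold. If $k\gg D$, there is a one-round algorithm without advice for which $\|\hat x-x\|^2/N\to0$ in probability.
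\end{corollary}

\begin{remark}[Centered priors]\label{rem:pca}
If $m(0)=1$, then $\rho_1=0$ and $\omega_1=1-\E[1/\Phi]$. Suppose that the top eigenvalue of $Y$ is separated from the others, and that the squared overlap of its eigenvector with $\xb$ tends to $\omega_1\in(0,1)$. This is the usual situation with a single outlier; see \cite{BGN} and \cite[Lemma 1 and Remark 1]{DLM}. Then the first round in Theorem~\ref{thm:upper}(1) can be replaced by $O(\log N)$ power iterations, and the advice by one bit for the sign (Appendix~\ref{app:upper}). So in the setting of Corollary~\ref{cor:smooth}(2), OAMP started from PCA is optimal at every round.
\end{remark}

\section{Proof Ideas}\label{sec:ideas}
This section proves Theorem~\ref{thm:lower} from three propositions. We assume $k\eta\to0$, which implies $k\log N=o(N)$, and we set
\begin{equation}\label{eq:scales}
\delta=N^{-3\kappa-2},\qquad K=\big\lceil k\,(k\eta)^{-1/3}\big\rceil,\qquad w=\eta\,(k\eta)^{-1/3}.
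\end{equation}
Then $k\ll K\ll1/w\ll1/\eta$.

\subsection{Passing to the Eigenbasis of the Data}\label{sec:basis}
Let $\vartheta$ be $\theta\|x\|^2/N$ rounded to a multiple of $\delta$. The vector $u=O^\top\xb$ is uniform on the sphere and independent of $(x,a)$. Write $\Lambda+\vartheta uu^\top=VMV^\top$ with $V$ orthogonal and $M=\diag(M_1,\dots,M_N)$, both functions of $(u,\vartheta)$. Put $\xi=V^\top u$ and $U=OV$. Then
\begin{equation}\label{eq:rep}
\|Y-UMU^\top\|_\op\le\delta,\qquad\text{and given $(x,a,u)$, $U$ is Haar conditioned on $U\xi=\xb$.}
\end{equation}
Let $\mu_M=N^{-1}\sum_i\delta_{M_i}$ and $\nu=\sum_i\xi_i^2\delta_{M_i}$.

Cut $\R$ into intervals $I_b$ of length $w$, using a grid with an independent uniform shift. \emph{Block} $b$ is the index set $\{i:M_i\in I_b\}$, and $v_b$ denotes the restriction of a vector $v$ to it. Put $\mu_b=\mu_M(I_b)$ and $\nu_b=\nu(I_b)=\|\xi_b\|^2$. Given a constant $L$, call $b$ \emph{regular} if $\mu_b,\nu_b\in[w/L,Lw]$. Given everything so far, draw a vector $\zeta$ with independent coordinates:
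\[
\zeta_i\sim\mathcal N\Big(0,\frac{\nu_b}{N\mu_b}\Big)\ \text{ if $i$ is in a regular block $b$},\qquad\zeta_i=\xi_i\ \text{ otherwise}.
\]
The Bayes risk for estimating $\zeta$ from $\sqrt{N\rho}\,\zeta+\mathcal N(0,I_N)$ is
\[
\ell_N(\rho)=\sum_{b\text{ regular}}\frac{\mu_b\nu_b}{\mu_b+\rho\nu_b}.
\]

\begin{proposition}\label{prop:blocks}
For every $\eps>0$ there is $L$ such that, with probability tending to one,
\begin{gather}
\ell_N(\rho)\ge\ell(\rho)-\eps\quad\text{for all }\rho\ge0,\label{eq:good1}\\
\big|\|\zeta_b\|^2-\nu_b\big|+|\ip{\xi_b}{\zeta_b}|\le\Big(\frac{\log N}{Nw}\Big)^{1/3}\nu_b\quad\text{for all regular }b.\label{eq:good2}
\end{gather}
\end{proposition}

\subsection{A Reflection That the Queries Cannot See}\label{sec:reflect}
We would like to reveal $M$ to the algorithm and treat $\xi$ as if it were the Gaussian vector $\zeta$. This is not legitimate as it stands. For a simple spectrum, the eigenvalues of $W$ and $Y$ determine every $|\xi_i|$. Moreover, once $k\gg\sqrt N$, the algorithm sees more inner products between its vectors than there are eigenvalues, so counting parameters does not show that these magnitudes stay hidden. The next proposition, which is deterministic, lets us exchange $\xi$ for $\zeta$ anyway.

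\begin{proposition}\label{prop:reflect}
Fix $L$ and $c_0>0$. Suppose that $\|M\|_\op\le B$, $\ell_N(0)\ge c_0$ and \eqref{eq:good2} holds. For large $N$ there is a set $\mathcal R$ of at most $e^{Ck\log N}$ symmetric orthogonal matrices, determined by $(M,\xi,\zeta)$, with the following properties.
\begin{enumerate}
\item $\|R\xi-\zeta\|\le\eps_N$ for all $R\in\mathcal R$, where $\eps_N\to0$ does not depend on $(M,\xi,\zeta)$.
\item For every subspace $\mathcal V$ with $\dim\mathcal V\le2k$, there are a symmetric orthogonal $R'$ and an $R\in\mathcal R$ such that $\|R-R'\|_\op\le2\delta$ and $R'MR'v=Mv$ for all $v\in\mathcal V$.
\end{enumerate}
\end{proposition}
The reflections act on Krylov spaces of dimension $K$, so their commutators with $M$ have rank two. A family with $4k$ parameters is then large enough for some commutator to vanish on $\mathcal V$, and small enough for a union bound.

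\subsection{Two-Sided Queries to a Haar Matrix}\label{sec:two}
A \emph{two-sided procedure} explores an orthogonal matrix $U$ by building orthonormal sequences $e_1,e_2,\dots$ and $f_1,f_2,\dots$ with $Uf_i=e_i$. Let $E_j$ and $F_j$ be the spans of their first $j$ terms. In a \emph{left} step, the procedure chooses a unit vector $e_{j+1}\perp E_j$ and gets the response $f_{j+1}=U^\top e_{j+1}$. In a \emph{right} step, it chooses a unit vector $f_{j+1}\perp F_j$ and gets the response $e_{j+1}=Uf_{j+1}$. The side and the vector are functions of $a$, $M$, a seed and the earlier responses. A step \emph{along $v$} uses the normalized part of $v$ orthogonal to the current span, or any admissible vector if that part is zero.

Let $c_j=\ip{\xb}{e_j}$ and $r_j=\dist(\xb,E_j)^2$. While $r_j>0$, set
\[
\alpha_j=\frac{c_j}{\sqrt{r_jr_{j-1}}},\qquad\gamma^{(j)}=\sum_{i\le j\text{ right}}\alpha_i^2,\qquad\rho^{(j)}=\sum_{i\le j\text{ left}}\alpha_i^2.
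\]
Since $r_0=1$ and $\alpha_j^2=1/r_j-1/r_{j-1}$, we have
\begin{equation}\label{eq:sum}
1/r_j=1+\gamma^{(j)}+\rho^{(j)}.
\end{equation}
We will see that the right responses behave like a Gaussian observation of $x$ with signal-to-noise ratio $\gamma^{(j)}$, and the left responses like one of $\sqrt N\zeta$ with ratio $\rho^{(j)}$. Accordingly, given $\eps,r_*>0$, call step $j+1$ a \emph{violation} if $r_j\ge r_*$ and
\[
r_{j+1}<m(\gamma^{(j)})-\eps\ \text{ (for a left step)},\qquad r_{j+1}<\ell_N(\rho^{(j)})-\eps\ \text{ (for a right step)}.
\]
For a unit vector $p$, let $\P_p$ denote probability given $(x,a)$ when $U$ is Haar conditioned on $\|Up-\xb\|\le\delta$.

\begin{proposition}\label{prop:haar}
Fix $L,\eps,r_*$ and a sequence $\eps_N\to0$. There are $c>0$ and events $\mathcal X$, depending only on $x$ and with $\P(\mathcal X)\to1$, such that the following holds for large $N$. Fix any $(M,\xi)$ and any grid, and draw $\zeta$ independently of $(x,a)$. Then every two-sided procedure with at most $2k+1$ steps satisfies
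\[
\E\Big[1_{\mathcal X}\sup_{p:\ \|p-\zeta\|\le\eps_N}\P_p(\text{some step is a violation})\Big]\le e^{-cN}.
\]
\end{proposition}

\subsection{Proof of the Optimality Result (Theorem~\ref{thm:lower})}
\begin{proof}
We may assume $\ell(0)>0$, since otherwise both bounds are zero. For $\eps\in(0,1)$ define
\[
\gamma_0^\eps=0,\qquad\rho_s^\eps=F_\pi(\gamma^\eps_{s-1})+\eps,\qquad\gamma_s^\eps=F_\Phi(\rho_s^\eps)+\eps.
\]
These sequences are non-decreasing in $s$. For part (1), fix any $\Gamma>\gamma_t$. For part (2), fix any $\Gamma$ with $F_\Phi(F_\pi(\Gamma))<\Gamma$; if there is none, there is nothing to prove. In both cases, for all small $\eps$ we have $\gamma_s^\eps\le\Gamma$ for every $s$ up to the number of rounds. As $m$ is continuous and $\|x\|^2/N\to1$, it suffices to show that the event
\[
\mathcal W=\{\dist(\xb,\spn\hat x)^2<m(\Gamma)-\eps\}
\]
has vanishing probability.

Put $r_*=1/(2+\Gamma+F_\pi(\Gamma))$. Choose $\eps'\in(0,\eps]$ such that
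\begin{equation}\label{eq:epsp}
0<\frac1{y-2\eps'}\le\frac1y+\eps\qquad\text{whenever }y\ge\min\{m(\Gamma),\ \ell(F_\pi(\Gamma)+1)\}.
\end{equation}
In particular $\eps'<\ell(0)/2$. We apply Propositions~\ref{prop:blocks} and~\ref{prop:haar} with $\eps'$ in place of $\eps$, and Proposition~\ref{prop:reflect} with $c_0=\ell(0)/2$. Let $\mathcal G$ be the event that $\mathcal X$, \eqref{eq:good1}, \eqref{eq:good2} and $\vartheta\le2\theta$ all hold. Attach a rounding error $n_j$ to each operation, unused for insertions, and let $\mathcal N=\{\max_{j\le k}\|n_j\|\le2\sqrt N\}$. Both events have probability tending to one, and neither depends on the algorithm. Until Step 4, fix the advice string.

\paragraph{Step 1 (Simulation)} Suppose that the algorithm is run on a matrix $\tilde UM\tilde U^\top$. A two-sided procedure for $\tilde U$ can simulate it while keeping $\mathcal S\subset E_j$. It first draws $n_1,\dots,n_k$ and takes a left step along each. For an insertion, it takes a left step along the inserted vector. For a query $(v,\Psi)$, it already knows $\tilde U^\top v$, because $v\in E_j$. It takes a right step along $\Psi(M)\tilde U^\top v$, after which the answer is known and lies in $E_{j+1}$. Finally it takes a left step along $\hat x$. There are $2k+1$ steps in all. We count the first $k$ as part of the first round.

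\paragraph{Step 2 (Success forces a violation)} Suppose that \eqref{eq:good1} holds and that the simulation has no violation. We claim that in round $s$ we have $\rho^{(j)}\le\rho_s^\eps$ throughout, $\gamma^{(j)}\le\gamma_{s-1}^\eps$ during the left steps, and $\gamma^{(j)}\le\gamma_s^\eps$ during the right steps. If this holds up to step $j$, then $r_j\ge r_*$ by \eqref{eq:sum}. If step $j+1$ is a left step of round $s$, then $\gamma^{(j+1)}=\gamma^{(j)}$, and \eqref{eq:sum} and \eqref{eq:epsp} give
\[
\rho^{(j+1)}=\frac1{r_{j+1}}-1-\gamma^{(j)}\le F_\pi(\gamma^{(j)})+\eps\le\rho_s^\eps.
\]
If it is a right step, then $r_{j+1}\ge\ell(\rho^{(j)})-2\eps'$, and in the same way $\gamma^{(j+1)}\le F_\Phi(\rho^{(j)})+\eps\le\gamma_s^\eps$. This proves the claim. The last step is not a violation either, so $r_{2k+1}\ge m(\Gamma)-\eps$. Since $\hat x\in E_{2k+1}$, the event $\mathcal W$ does not occur.

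\paragraph{Step 3 (Changing the matrix)} Condition on the $\sigma$-field $\mathcal F$ generated by $x,a,u,\zeta$ and the grid, and suppose that $\mathcal G$ holds. Draw $\xb'$ uniformly from the unit vectors within distance $\delta$ of $\xb$. Let $O'$ be the planar rotation taking $\xb$ to $\xb'$, so that $\|O'-I\|_\op\le\delta$. For $R\in\mathcal R$ define
\[
U_R=O'UR,\qquad Y_R=U_RMU_R^\top.
\]
We have $U_R(R\xi)=\xb'$. By \eqref{eq:rep}, $U_R$ is Haar conditioned on $\|U_R(R\xi)-\xb\|\le\delta$.

Fix $U$, $O'$, the seed and a sequence of answers $\mathbf y=(y_j)$. The seed and the answers determine the queries $(v_j,\Psi_j)$ and the output. Let $\mathcal V$ be spanned by $U^\top v_j$ for the products, and by the real and imaginary parts of $(M-z_j)^{-1}U^\top v_j$ for the other queries. Take $R',R$ from Proposition~\ref{prop:reflect}(2). Since $R'MR'$ agrees with $M$ on $\mathcal V$,
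\[
\Psi_j(R'MR')U^\top v_j=\Psi_j(M)U^\top v_j\qquad\text{for every query }j.
\]
Each $\Psi_j$ is $N^{2\kappa}$-Lipschitz on symmetric matrices in operator norm. Hence
\[
\|\Psi_j(Y_R)v_j-\Psi_j(Y)v_j\|\le CN^{2\kappa}\delta=CN^{-\kappa-2}.
\]
Let $q_Y(\mathbf y)$ be the density of the answers when the matrix is $Y$. It is a product of Gaussian densities with means $\Psi_j(Y)v_j$ and variance $N^{-2\kappa}$. If all the residuals $y_j-\Psi_j(Y)v_j$ have norm at most $2N^{1/2-\kappa}$, then $\log(q_Y/q_{Y_R})(\mathbf y)\le CkN^{-3/2}$. For large $N$ and all such $\mathbf y$ we get
\[
q_Y(\mathbf y)\le2\sum_{R\in\mathcal R}q_{Y_R}(\mathbf y).
\]
Integrate over those $\mathbf y$ that lead to $\mathcal W$, and then over $U$, $O'$ and the seed. By Steps 1 and 2 and Proposition~\ref{prop:reflect}(1), on $\mathcal G$ we have
\begin{equation}\label{eq:transfer}
\P(\mathcal W\cap\mathcal N\mid\mathcal F)\le2e^{Ck\log N}\sup_{p:\ \|p-\zeta\|\le\eps_N}\P_p(\text{some step is a violation}).
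\end{equation}

\paragraph{Step 4 (Union bounds)} On $\mathcal G$, the variable $\vartheta$ takes at most $2\theta/\delta+1$ values. If we build $(M,\xi,\zeta)$ from one fixed value, it is independent of $(x,a)$. Proposition~\ref{prop:haar} then applies conditionally on $u$ and the grid. We sum \eqref{eq:transfer} over the values of $\vartheta$ and over the advice strings, and obtain
\[
\P(\mathcal W)\le\P(\mathcal G^c)+\P(\mathcal N^c)+2^{b_N+1}(2\theta/\delta+1)\,e^{Ck\log N-cN}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
With $k$ queries, the best error in \eqref{eq:model} is governed by the OAMP state evolution of the spectrum at resolution $1/k$. Theorems~\ref{thm:upper} and~\ref{thm:lower} match whenever the profile is the same at some resolution above $1/k$ and at some resolution below it. They do not give the error at a scale where the profile changes, such as $k\asymp D$ in Corollary~\ref{cor:cluster}. Our lower bound uses the polynomial precision of the answers. We have not treated exact arithmetic, or budgets between $N/\log N$ and $N$. The bound concerns queries rather than running time, and it says nothing about algorithms that diagonalize $Y$ completely.

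\appendix
\section{Preliminary Results}
\subsection{Random Matrix Theory}
We use the notation of Section~\ref{sec:basis}. The next lemma holds at every resolution and for any $\vartheta$ that tends to $\theta$ in probability. Put $\hat S(z)=u^\top(z-\Lambda)^{-1}u$ and
\[
\hat\mu(\lambda)=-\Im\hat S(\lambda+\I\eta)/\pi,\qquad\hat\phi(\lambda)=|1-\vartheta\hat S(\lambda+\I\eta)|^2.
\]
\begin{lemma}\label{lem:rmt}
We have $\nu^\eta=\hat\mu/\hat\phi$. For every continuous $\psi:[0,\infty]\to\R$, in probability,
\[
\|\hat\mu-\mu_N^\eta\|_{L^1}+\|\mu_M^\eta-\mu_N^\eta\|_{L^1}+\sup_{[-B,B]}|\psi(\hat\phi)-\psi(\phi_N)|\to0,\qquad\int\psi(\hat\phi)\hat\mu\to\E\psi(\Phi).
\]
If $\vartheta\le2\theta$, each of $\hat\mu,\mu_N^\eta,\mu_M^\eta,\nu^\eta$ has mass $O(\eta)$ outside $[-B,B]$.
\end{lemma}
\begin{proof}
By the Sherman--Morrison formula, $\nu$ has Stieltjes transform $\hat S/(1-\vartheta\hat S)$. Its imaginary part gives the first claim. The last claim holds because all four densities are smoothings of probability measures on $[-B+1,B-1]$. The sorted eigenvalues of $M$ are at least those of $\Lambda$, and the differences sum to $\vartheta$. Therefore $\|\mu_M^\eta-\mu_N^\eta\|_{L^1}\le\vartheta/(N\eta)\to0$.

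Write $u=g/\|g\|$ with $g\sim\mathcal N(0,I_N)$, and let $z=\lambda+\I\eta$. We have $|z-\lambda_i|^{-1}\le1/\eta$ and $N^{-2}\sum_i|z-\lambda_i|^{-2}=|\Im S_N(z)|/(N\eta)$. By Bernstein's inequality, with probability at least $1-N^{-5}$,
\[
\Big|\frac1N\sum_i\frac{g_i^2-1}{z-\lambda_i}\Big|\le C\sqrt{\frac{\log N}{N\eta}}\,\big(1+|\Im S_N(z)|\big).
\]
When $\|g\|^2\le2N$, both sides are $O(N^2)$-Lipschitz in $\lambda$. A union bound over a grid of spacing $N^{-3}$ makes the estimate uniform on $[-B,B]$. Since $\|g\|^2/N\to1$, we get, uniformly on that interval,
\[
|\hat\mu-\mu_N^\eta|\le o_\P(1)(1+\mu_N^\eta),\qquad|\hat\phi^{1/2}-\phi_N^{1/2}|\le o_\P(1)(1+\phi_N^{1/2}).
\]
The remaining claims follow from these bounds and Definition~\ref{def:profile}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:blocks}}
\begin{proof}
A regular block has at least $Nw/L\gg\log N$ indices. Gaussian and chi-square tail bounds, and a union bound over at most $N$ blocks, give \eqref{eq:good2}.

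Both $\ell_N$ and $\ell$ are non-increasing, and $\ell$ is continuous on $[0,\infty)$ and vanishes at infinity. So it suffices to prove \eqref{eq:good1} for one fixed $\rho>0$ at a time. The function $H(y,y')=yy'/(y+\rho y')$ is concave, homogeneous of degree one and Lipschitz on $[0,\infty)^2$. It satisfies $H(y,y')\le\min\{y/\rho,y'\}$. Put
\[
J=H(\hat\mu,\nu^\eta)=\frac{\hat\mu}{\hat\phi+\rho}.
\]
By Lemma~\ref{lem:rmt}, $\int J\to\ell(\rho)$. Since $\hat\phi\ge(\pi\vartheta\hat\mu)^2$, we also have $J\le1/(2\pi\vartheta\sqrt\rho)$.

The random grid separates two given points at distance $s$ with probability $\min\{1,s/w\}$. So for any probability measure $\chi$ independent of the grid,
\[
\E\sum_b\Big|\chi(I_b)-\int_{I_b}\chi^\eta\Big|\le2\,\E\min\{1,\eta|\sC|/w\}\to0.
\]
Apply this to $\mu_M$ and $\nu$. Jensen's inequality and Lemma~\ref{lem:rmt} then give
\[
\int_{I_b}J\le H\Big(\int_{I_b}\hat\mu,\int_{I_b}\nu^\eta\Big)\le H(\mu_b,\nu_b)+\mathrm{err}_b,\qquad\sum_b|\mathrm{err}_b|=o_\P(1).
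\]
The intervals with $\max\{\mu_b,\nu_b\}>Lw$ have total length at most $2/L$, so they contribute $O(1/L)$ to $\int J$. If $\min\{\mu_b,\nu_b\}<w/L$, then $H(\mu_b,\nu_b)=O(w/L)$, and only $O(1/w)$ blocks are non-empty. Hence $\int J\le\ell_N(\rho)+O(1/L)+o_\P(1)$, and we take $L$ large.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:smooth} and~\ref{cor:cluster}}
\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Suppose that $(S_N-S_\mu)(\cdot+\I\eta)\to0$ in Lebesgue measure. Then $\phi_N\to\phi$ and $\mu_N^\eta\to\mu$ locally in measure. By Scheff\'e's lemma, $\mu_N^\eta\to\mu$ in $L^1$. So the profile is $\phi(\mathsf\Lambda)$.

Integration by parts gives $|S_N-S_\mu|(\lambda+\I\eta)\le\pi\Delta_N/\eta$. The profile is thus $\phi(\mathsf\Lambda)$ at every resolution $\eta\gg\Delta_N$. In case (1), we can choose such a resolution with $k\eta\to0$ and apply Theorem~\ref{thm:lower}. If $k\to\infty$, we can choose another with $k\eta\to\infty$ and apply Theorem~\ref{thm:upper}.

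Quantiles have $\Delta_N\le1/N$. For i.i.d.\ eigenvalues,
\[
\E\int|S_N-S_\mu|^2(\lambda+\I\eta)\,d\lambda\le\frac{\pi}{N\eta}\to0
\]
at every resolution. Every subsequence therefore has a further subsequence along which the integral tends to zero almost surely. Along it, we apply the two theorems conditionally on $\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
The case $k\ll D$ is Corollary~\ref{cor:smooth}(1). If $k\gg D$, choose a resolution with $1/k\ll\eta\ll1/D$. Each atom of $\mu_N$ has mass at least $1/(2D)$. So for every $i$,
\[
|\Im S_N(\lambda_i+\eta\sC+\I\eta)|\ge\frac1{2D\eta(1+\sC^2)}\to\infty.
\]
Hence $\Phi=\infty$ and $m(\gamma_1)=0$. Apply Theorem~\ref{thm:upper}(1) with $t=1$, and let $\eps\to0$ slowly.
\end{proof}

\section{Construction of the Reflections (Proposition~\ref{prop:reflect})}
We need two classical facts.

\begin{fact}[\cite{Loo}]\label{fact:weak}
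For a non-zero real polynomial $P$ and $y>0$, the set $\{\lambda\in\R:|P'(\lambda)|>y|P(\lambda)|\}$ has Lebesgue measure at most $C\deg P/y$.
\end{fact}
This is the weak type inequality for the Hilbert transform of a finite measure. Indeed, $P'/P=\sum_j\Re(\lambda-z_j)^{-1}$, with the sum over the roots of $P$. Each term is $\pi$ times the Hilbert transform of a Cauchy law or of a unit point mass.

\begin{fact}[\cite{War,PR}]\label{fact:signs}
A family of $n$ real polynomials of degree at most $D$ in $q$ variables takes at most $(CDn)^q$ sign patterns in $\{-,0,+\}^n$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:reflect}]
Let $d=\xi-\zeta$ and $d^+=\xi+\zeta$. The vector $d$ vanishes outside the regular blocks. By \eqref{eq:good2}, uniformly over regular $b$,
\begin{equation}\label{eq:dd}
\|d_b\|^2=(2+o(1))\nu_b,\qquad\|d^+_b\|^2=(2+o(1))\nu_b,\qquad\ip{d_b^+}{d_b}=o(\nu_b).
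\end{equation}
Identify the sphere $\mathbb S^{4k}$ with the real polynomials $h$ of degree at most $4k$ whose coefficient vector has norm one. Since $\ell_N(0)$ is the sum of $\nu_b$ over regular $b$, there are at least $c_0/(Lw)\gg K+4k$ regular blocks. So $h(M)d$ has non-zero components in more than $K$ distinct eigenspaces of $M$, and the vectors $M^jh(M)d$, $0\le j\le K$, are linearly independent.

The Gram--Schmidt process turns these vectors into orthonormal vectors $q_0(h),\dots,q_K(h)$, which are continuous and odd in $h$. Define
\[
\Pi_h=\sum_{j<K}q_j(h)q_j(h)^\top,\qquad R_h=I-2\Pi_h.
\]
Since $2\xi=d+d^+$, we have
\begin{equation}\label{eq:Rxi}
R_h\xi-\zeta=(d-\Pi_hd)-\Pi_hd^+.
\end{equation}

\paragraph{Step 1 (Some $R_h$ commutes with $M$ on $\mathcal V$)} We have $Mq_j\in\spn(q_0,\dots,q_{j+1})$ for $j<K$. Therefore
\[
M\Pi_h-\Pi_hM=\ip{q_K}{Mq_{K-1}}\big(q_Kq_{K-1}^\top-q_{K-1}q_K^\top\big).
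\]
Let $P_{\mathcal V}$ be the projection on $\mathcal V$. The map $h\mapsto(P_{\mathcal V}q_{K-1}(h),P_{\mathcal V}q_K(h))$ is continuous and odd, and it sends $\mathbb S^{4k}$ to a space of dimension at most $4k$. By the Borsuk--Ulam theorem it has a zero $h$. For this $h$ and all $v\in\mathcal V$, we get $MR_hv=R_hMv$, that is, $R_hMR_hv=Mv$.

\paragraph{Step 2 ($\Pi_hd^+$ is small for every $h$)} Every non-zero vector in the range of $\Pi_h$ has the form $P(M)d$, where $P\ne0$ is real and $\deg P\le2K$. Let $\tau=\sqrt{Kw}$, which tends to zero. Call a block \emph{flat} if $P\ne0$ and $|P'|\le(\tau/w)|P|$ throughout $I_b$.

The set $\{w^2P'^2>\tau^2P^2\}$ is a union of $O(K)$ intervals. By Fact~\ref{fact:weak}, their total length is $O(Kw/\tau)$. So $O(K/\tau)$ blocks are not flat, and the regular ones among them have total $\nu$-mass $O(LwK/\tau)=O(\tau)$. On each of these, \eqref{eq:dd} gives
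\[
|\ip{d_b^+}{P(M)d_b}|\le2\sqrt{\nu_b}\,\|P(M)d_b\|.
\]
On a flat regular block, $P=(1+O(\tau))P_b$ for some constant $P_b$. There \eqref{eq:dd} gives
\[
|\ip{d_b^+}{P(M)d_b}|\le|P_b|\big(o(1)+O(\tau)\big)\nu_b\le o(1)\sqrt{\nu_b}\,\|P(M)d_b\|.
\]
Summing over $b$ and using the Cauchy--Schwarz inequality, we find $|\ip{d^+}{P(M)d}|\le o(1)\|P(M)d\|$ uniformly in $P$. Hence $\sup_h\|\Pi_hd^+\|\to0$.

\paragraph{Step 3 ($\Pi_hd$ is close to $d$ for every $h$)} We look for a multiple of $h$ that is close to the constant $1$. Work in $L^2([-\pi,\pi],d\varphi/2\pi)$, and let $\tilde h(\varphi)=h(B\cos\varphi)$. Inside $\spn\{e^{\I j\varphi}:0\le j<K\}$, the products of $\tilde h$ with trigonometric polynomials form a subspace of codimension at most $8k$. The squared distances from the $K$ orthonormal functions $e^{\I j\varphi}$ to this subspace sum to its codimension. So one of them is at most $8k/K$.

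Multiplying by the corresponding $e^{-\I j\varphi}$, we obtain a trigonometric multiple of $\tilde h$, of degree less than $K$, whose squared distance from $1$ is at most $8k/K$. Taking its real and even part preserves these properties, because $\tilde h$ and $1$ are real and even. So there is a real polynomial $Q$ with $\deg(Qh)<K$ such that
\[
G(\varphi)=1-(Qh)(B\cos\varphi)\qquad\text{satisfies}\qquad\|G\|_{L^2}^2\le8k/K.
\]
We transfer this bound to the eigenvalues by Gallagher's argument for the large sieve \cite{Gal}. Write $M_i=B\cos\varphi_i$, and cut $[0,\pi]$ into $K$ equal arcs $A$. The image of an arc meets $O(1/(Kw))$ of the intervals $I_b$, and $\|d_b\|^2\le3Lw$ for all $b$. Thus $\sum_{i:\varphi_i\in A}d_i^2\le C/K$. Moreover,
\[
\sup_AG^2\le|A|^{-1}\int_AG^2+2\int_A|GG'|,\qquad\|G'\|_{L^2}\le K\|G\|_{L^2}.
\]
The vector $(Qh)(M)d$ lies in the range of $\Pi_h$, and so
\[
\|d-\Pi_hd\|^2\le\sum_id_i^2G(\varphi_i)^2\le\frac CK\sum_A\sup_AG^2\le C\|G\|_{L^2}^2\le\frac{Ck}K\to0.
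\]
With \eqref{eq:Rxi} and Step 2, this gives $\sup_h\|R_h\xi-\zeta\|\le\eps_N$ for a sequence $\eps_N\to0$ that does not depend on $(M,\xi,\zeta)$.

\paragraph{Step 4 (A finite subfamily)} Let $Z_h$ be the matrix with columns $M^jh(M)d$, $0\le j<K$. It is linear in $h$, and $\Pi_h=Z_h(Z_h^\top Z_h)^{-1}Z_h^\top$. So $(\Pi_h)_{ij}=P_{ij}(h)/P_0(h)$, where these polynomials have degree at most $2K$ and $P_0=\det(Z_h^\top Z_h)$ is positive on $\mathbb S^{4k}$.

Consider the polynomials $P_{ij}-(s\delta/N)P_0$ for all $i,j$ and all integers $|s|\le N/\delta+1$. By Fact~\ref{fact:signs}, they take at most $e^{Ck\log N}$ sign patterns. If $h$ and $h'$ share a pattern, then the entries of $\Pi_h-\Pi_{h'}$ are at most $\delta/N$ in absolute value, and so $\|R_h-R_{h'}\|_\op\le2\delta$. Let $\mathcal R$ contain one $R_h$ for each pattern that occurs on $\mathbb S^{4k}$. Step 3 gives property (1), and Step 1 gives property (2).
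\end{proof}

\section{Analysis of Two-Sided Procedures (Proposition~\ref{prop:haar})}
Our reference law is the one under which $U$ is Haar and independent of everything else. We use its standard description.

\begin{fact}[\cite{RSF,Tak}]\label{fact:haar}
Under the reference law, given the seed and the first $j$ steps, $U$ is Haar conditioned on $Uf_i=e_i$ for $i\le j$. In particular, the next response is uniform on the unit sphere of $F_j^\perp$ for a left step, and on that of $E_j^\perp$ for a right step.
\end{fact}

A \emph{schedule} $\sigma$ of length $j$ consists of a side (left or right) and a number $\tilde\alpha_i$ for each $i\le j$. Given a schedule, draw independent $g_i\sim\mathcal N(0,I_N)$, and let
\[
o_i=\tilde\alpha_ix+g_i\ \text{ if $i$ is scheduled right},\qquad o_i=\tilde\alpha_i\sqrt N\zeta+g_i\ \text{ if $i$ is scheduled left}.
\]
Let $\mathbb Q_\sigma$ be the law of the first $j$ steps when the $i$-th response is the normalized projection of $o_i$ on the relevant space, $E_{i-1}^\perp$ or $F_{i-1}^\perp$. Densities below are relative to the reference law, given $(x,a,\zeta)$ and the seed.

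\begin{lemma}\label{lem:dom}
Suppose that $\|x/\sqrt N-\xb\|\le\eps_N$ and $\|p-\zeta\|\le\eps_N$. Consider a transcript of length $j\le2k$ with $r_j\ge r_*$ and
\begin{equation}\label{eq:match}
\sum_{i\le j}\big(\ip{\xb}{e_i}-\ip p{f_i}\big)^2\le\delta^2.
\end{equation}
Let $\sigma$ have the same sides as the transcript, with $\|\tilde\alpha-\alpha\|\le1/N$. Then the density of the transcript under $\P_p$ is at most $e^{o(N)}$ times its density under $\mathbb Q_\sigma$. The term $o(N)$ is uniform in all these data.
\end{lemma}
\begin{proof}
We compare both densities with $r_j^{-N/2}$.

\emph{Upper bound for $\P_p$.} The density is the conditional probability of $\|Up-\xb\|\le\delta$ given the transcript, divided by its unconditional probability, both under the reference law. Projecting a spherical cap on its base shows that the denominator is at least $\delta^{N-1}/(4N)$.

Put $\tilde r=\dist(p,F_j)^2$, so that $\tilde r\ge r_j-2\delta$ by \eqref{eq:match}. By Fact~\ref{fact:haar}, the projection of $Up$ on $E_j^\perp$ is uniform on a sphere of radius $\sqrt{\tilde r}$ in dimension $N-j$. A ball of radius $\delta$ covers at most a fraction $(\delta/\sqrt{\tilde r})^{N-j-1}$ of this sphere, because surface area is monotone under inclusion of convex bodies. So the density is at most
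\[
4N\delta^{-j}\tilde r^{-N/2}\le e^{o(N)}r_j^{-N/2}.
\]

\emph{Lower bound for $\mathbb Q_\sigma$.} For a right step $i$, put $c_i'=\ip{x/\sqrt N}{e_i}$ and $r'_{i-1}=\dist(x/\sqrt N,E_{i-1})^2$. For a left step, put $c_i'=\ip\zeta{f_i}$ and $r'_{i-1}=\dist(\zeta,F_{i-1})^2$. By \eqref{eq:match} and Bessel's inequality, $\|c'-c\|=o(1)$ and $\max_i|r'_{i-1}-r_{i-1}|=o(1)$. In polar coordinates, the conditional density of the $i$-th response is
\[
\exp\big(-N\tilde\alpha_i^2r'_{i-1}/2\big)\ \E\exp\big(\sqrt N\tilde\alpha_ic_i'\|g\|\big),\qquad g\sim\mathcal N(0,I_{N-i+1}).
\]
Let $s_i=\sqrt{r_{i-1}/r_i}$. Change the law of $g$ to that of $s_ig$ and apply Jensen's inequality. For every real $y$ this gives
\[
\log\E e^{y\|g\|}\ge y\,s_i\,\E\|g\|-N\Big(\frac{s_i^2-1}2-\log s_i\Big).
\]
Here $\E\|g\|=\sqrt N(1+O(k/N))$. Also $s_i^2\le1/r_*$, $\|c\|\le1$, and $\|\alpha\|^2\le1/r_*$ by \eqref{eq:sum}. Sum over $i$. By the Cauchy--Schwarz inequality, replacing $(\tilde\alpha,c',r',\E\|g\|)$ with $(\alpha,c,r,\sqrt N)$ changes the sum by $o(N)$. So $N^{-1}$ times the log-density is at least
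\[
\sum_{i\le j}\Big(s_i\alpha_ic_i-\frac{\alpha_i^2r_{i-1}}2-\frac{s_i^2-1}2+\log s_i\Big)-o(1).
\]
Each of $s_i\alpha_ic_i$, $\alpha_i^2r_{i-1}$ and $s_i^2-1$ equals $c_i^2/r_i$, so the first three terms cancel. What remains is $\sum_i\log s_i=-\frac12\log r_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:haar}]
We may assume $\eps<1$. Let $\sX^\circ=\sX1\{|\sX|\le B'\}$, with $B'$ so large that $\|\sX-\sX^\circ\|_{L^2}\le\eps/40$. Define $x^\circ$ entrywise in the same way. The function $m^\circ(\gamma)=\E\Var(\sX^\circ\mid\sqrt\gamma\,\sX+\sZ,\sA)$ satisfies $m^\circ\ge m-\eps/20$. After enlarging $\eps_N$ if necessary, the event
\[
\mathcal X=\big\{\|x/\sqrt N-\xb\|\le\eps_N,\ \ \|x-x^\circ\|\le\eps\sqrt N/20\big\}
\]
has probability tending to one.

\paragraph{Reduction to fixed schedules} For each $j\le2k$, take all sequences of sides, and a $1/N$-net of the ball of radius $r_*^{-1/2}$ in $\R^j$. This gives $e^{o(N)}$ schedules. For a schedule $\sigma$, let $\tilde\gamma$ and $\tilde\rho$ be the sums of $\tilde\alpha_i^2$ over its right and left indices. Let $\mathcal B_\sigma$ be the event that
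\begin{align*}
\text{step $j+1$ is left and }\quad&\dist(x^\circ/\sqrt N,E_{j+1})^2<m^\circ(\tilde\gamma)-\eps/2,\\
\text{or step $j+1$ is right and }\quad&\dist(\zeta,F_{j+1})^2<\ell_N(\tilde\rho)-\eps/2.
\end{align*}
In each case the subspace is known before the response to step $j+1$ arrives. So, given $(x,a,\zeta)$ and the seed, $\mathcal B_\sigma$ depends only on the first $j$ steps.

Under $\P_p$, almost surely \eqref{eq:match} holds and $\dist(p,F_{j+1})\le\sqrt{r_{j+1}}+\delta$. Also, $m$ is uniformly continuous on bounded sets and $\ell_N$ is $L^2$-Lipschitz. So on $\mathcal X$ and for large $N$, a violation at step $j+1$ implies $\mathcal B_\sigma$ for some schedule $\sigma$ in our list to which Lemma~\ref{lem:dom} applies. Hence, on $\mathcal X$,
\[
\sup_{p:\ \|p-\zeta\|\le\eps_N}\P_p(\text{some step is a violation})\le e^{o(N)}\sum_\sigma\mathbb Q_\sigma(\mathcal B_\sigma\mid x,a,\zeta).
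\]
It remains to show that $\mathbb Q_\sigma(\mathcal B_\sigma)\le e^{-cN}$ uniformly in $\sigma$, after averaging over $(x,a,\zeta)$.

\paragraph{A fixed schedule} Let $\mathcal H$ be the $\sigma$-field generated by $a$, the seed and $o_1,\dots,o_j$. Let $v$ be either $x^\circ/\sqrt N$ or $\zeta$, and put $\hat v=\E[v|\mathcal H]$. The schedule is deterministic. So $x$ and $\sqrt N\zeta$ are observed through separate entrywise Gaussian channels, with ratios $\tilde\gamma$ and $\tilde\rho$. Given $\mathcal H$, the coordinates of $\sqrt N(v-\hat v)$ are therefore independent and centered. They are bounded by $2B'$ in the first case, and Gaussian with variance at most $L^2$ in the second.

For any $\mathcal H$-measurable subspace $\mathcal V$ of dimension at most $2k+1$, let $P$ be the projection on $\mathcal V+\R\hat v$. Then
\[
\dist(v,\mathcal V)^2\ge\|v-\hat v\|^2-\|P(v-\hat v)\|^2.
\]
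A sub-Gaussian tail bound and a $1/2$-net of the unit sphere in the range of $P$ give
\[
\mathbb Q_\sigma\big(\|P(v-\hat v)\|^2>\eps/4\big)\le5^{2k+2}e^{-cN}.
\]
In the first case, $\|v-\hat v\|^2$ is an average of $N$ bounded i.i.d.\ terms with mean $m^\circ(\tilde\gamma)$. In the second, it is a sum of squares of independent centered Gaussians, with variances at most $L^2/N$ that sum to $\ell_N(\tilde\rho)$. In both cases it falls $\eps/4$ below its mean with probability at most $e^{-cN}$. Taking $\mathcal V=E_{j+1}$ or $\mathcal V=F_{j+1}$ completes the proof.
\end{proof}

\section{State Evolution at a Finite Resolution (Theorem~\ref{thm:upper})}\label{app:upper}
\begin{proof}
The denoiser \eqref{eq:filter} depends on $N$, so \cite[Theorem 1]{DLM} does not apply and we argue directly. We first analyze an ideal algorithm that applies $\Psi_\rho(Y)$ exactly.

Use the construction of Section~\ref{sec:basis} with the unrounded value $\vartheta=\theta\|x\|^2/N$, so that $Y=UMU^\top$. For the analysis, we reveal $U$ by a bounded number of two-sided steps, starting from the pair $(e_0,f_0)=(\xb,\xi)$. By Fact~\ref{fact:haar}, each response can be realized as the normalized projection of a fresh $g\sim\mathcal N(0,I_N)$. It then differs from $g/\sqrt N$ by $o_\P(1)$ in norm.

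Let $\mathcal G_{\rm L}$ be the family of these Gaussian vectors for the left steps. Let $\mathcal G_{\rm R}$ be the family for the right steps, together with the Gaussian vectors that the algorithm draws itself. All of them are independent of each other and of $(x,a,u)$. A \emph{unit combination} of a family is a linear combination whose coefficient vector, possibly random, has norm one. Say that the algorithm has \emph{reached} $\gamma$ if it holds a vector $z$ with
\[
\|z-\sqrt\gamma\,x-Z\|=o_\P(\sqrt N)\qquad\text{for a unit combination $Z$ of $\mathcal G_{\rm R}$}.
\]
It reaches $0$ before the first round by drawing $z$ itself.

\paragraph{One round} Suppose that $\gamma$ has been reached, $F_\pi(\gamma)>0$, and $0<\gamma'<F_\Phi(F_\pi(\gamma))$. We show that one more round reaches $\gamma'$.

Approximate the minimizer in \eqref{eq:dmmse} in $L^2$ by a bounded Lipschitz function. Subtract a small multiple of its first argument, and rescale. This gives a Lipschitz $f$ with
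\[
\E[\sZ f]=0,\qquad\E[\sX f]=1,\qquad\E f^2=1+1/\rho,
\]
where $\rho>0$ is so close to $F_\pi(\gamma)$ that $F_\Phi(\rho)>\gamma'$. The algorithm inserts $v=f(z;a)/\sqrt N$ and computes $y=\Psi_\rho(Y)v$.

The law of large numbers holds uniformly over the coefficients of $Z$, because $f$ is Lipschitz. It gives, in probability,
\[
\ip v\xb\to1,\qquad\|v\|^2\to1+1/\rho,\qquad\ip vg/\sqrt N\to0\ \text{ for }g\in\mathcal G_{\rm R}.
\]
Take a left step along $v$ and expand $U^\top v=\sum_i\ip v{e_i}f_i$. The terms from right steps vanish in the limit. So for a unit combination $Z'$ of $\mathcal G_{\rm L}$,
\[
U^\top v=\xi+Z'/\sqrt{\rho N}+o_\P(1).
\]
Let $A=\Psi_\rho(M)$ and $\tau=\E[\Phi/(\Phi+\rho)]=1-\rho\ell(\rho)>0$. The denominator in \eqref{eq:filter} equals $\int T_\rho\,\mu_N^\eta$, which tends to $\tau$. So $A$ is bounded, and $\Tr A/N\to0$ by Lemma~\ref{lem:rmt}. Since $(A,\xi)$ is independent of the Gaussian vectors, $AU^\top v$ is asymptotically orthogonal to all the left responses. After a right step along $AU^\top v$, we therefore have
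\[
y=\beta\xb+\varsigma Z''/\sqrt N+o_\P(1)
\]
for random scalars $\beta,\varsigma$ and a unit combination $Z''$ of $\mathcal G_{\rm R}$. Moreover,
\[
(1-\beta)^2+\varsigma^2=\|AU^\top v-\xi\|^2+o_\P(1)=\|(A-I)\xi\|^2+\frac{\Tr A^2}{\rho N}+o_\P(1).
\]
By Jensen's inequality, $(T_\rho^\eta)^2\le(T_\rho^2)^\eta$. Lemma~\ref{lem:rmt} then gives
\[
\int(T_\rho^\eta)^2d\nu\le\int T_\rho^2\,\nu^\eta\to\E\frac{\Phi}{(\Phi+\rho)^2},\qquad
\int(T_\rho^\eta)^2d\mu_M\le\int T_\rho^2\,\mu_M^\eta\to\E\frac{\Phi^2}{(\Phi+\rho)^2}.
\]
Up to $o_\P(1)$, it follows that
\[
(1-\beta)^2+\varsigma^2\le\frac1{\tau^2}\,\E\frac{\Phi+\Phi^2/\rho}{(\Phi+\rho)^2}-\frac1\rho=\frac1{\tau\rho}-\frac1\rho=\frac1{1+F_\Phi(\rho)}.
\]
The last expression is smaller than $1/(1+\gamma')$, and $\varsigma^2/(\beta^2+\varsigma^2)\le(1-\beta)^2+\varsigma^2$. So with probability tending to one, $\beta$ is positive and bounded away from zero, and $\gamma'\varsigma^2\le\beta^2$. The algorithm estimates $\beta$ and $\varsigma^2$ consistently by $\hat\beta=\ip yv$ and $\hat\varsigma^2=\|y\|^2-\hat\beta^2$. It then reaches $\gamma'$ with the vector
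\[
z'=\sqrt{\gamma'N}\,y/\hat\beta+\big(1-\gamma'\hat\varsigma^2/\hat\beta^2\big)_+^{1/2}g,
\]
where $g$ is a Gaussian vector that it draws itself.

\paragraph{The case $m(0)<1$} Here $F_\pi>0$ everywhere. By induction and continuity, values arbitrarily close to $\gamma_t$ are reached in $t$ rounds. A Lipschitz approximation of the posterior mean then has limiting error at most $m(\gamma_t)+\eps$.

To implement this with products, note that $\Psi_\rho$ is bounded and $O(1/\eta)$-Lipschitz. Let $D=\min\{\lfloor k/t\rfloor-1,N\}$. By Jackson's theorem, a polynomial of degree $D$ approximates $\Psi_\rho$ on $[-B,B]$ to within $O(1/(D\eta))=o(1)$. We apply it through the Chebyshev recurrence, using $D$ products. The Chebyshev coefficients are bounded, and a rounding error grows by a factor $O(D)$ along the recurrence. So the total error is $O(D^3N^{1/2-\kappa})=o(1)$. The maps $f$ are Lipschitz, the rescalings are continuous, and $t$ is fixed. Hence the actual output differs from the ideal one by $o_\P(\sqrt N)$.

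\paragraph{Using advice} Fix $\Gamma<\infty$ and a quantizer $Q$ with finitely many values such that $\E(\sX-Q(\sX))^2\le m(\Gamma)/2$. The seed selects each index independently with probability $\eps_0$, and the advice lists $Q(x_i)$ for the selected indices. For small $\eps_0$ the list fits in $\eps N$ bits with probability tending to one.

The advice amounts to extra side information. Let $\pi'$ be the enlarged prior, and mark its quantities with primes. We have $0<m'\le m$ everywhere, and $m'<m$ on $[0,\Gamma]$. In particular $m'(0)<1$, so the previous case applies. Since $\gamma_t'\ge\gamma_t$, this proves part (1) when $m(0)=1$.

For part (2), there is nothing more to prove if $\gamma_+=0$, or if $F_\Phi$ is constant, since then $\gamma_+=\gamma_1$. Otherwise, take $\Gamma<\gamma_+$ with $m(\Gamma)<m(\gamma_+)+\eps/2$. If $\gamma'_\infty=\lim_t\gamma_t'$ were at most $\Gamma$, then
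\[
\gamma'_\infty=F_\Phi(F_{\pi'}(\gamma'_\infty))>F_\Phi(F_\pi(\gamma'_\infty)).
\]
This would force $\gamma_+\le\gamma'_\infty\le\Gamma$, a contradiction. So $\gamma_t'>\Gamma$ for some $t$, which proves part (2).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:pca}]
Run power iteration on $Y+BI$ from a Gaussian vector. Its initial overlap with the top eigenvector is of order $N^{-1/2}$, far above the rounding errors. So $O(\log N)$ products give that eigenvector up to $o_\P(1)$, and one bit fixes its sign. The exact signed eigenvector is $Ue$, where $e$ is a signed coordinate vector determined by $(M,\xi)$. A right step along $e$ shows that
\[
Ue=\sqrt{\omega_1}\,\xb+\sqrt{1-\omega_1}\,g/\sqrt N+o_\P(1),\qquad g\in\mathcal G_{\rm R}.
\]
So one round reaches $\omega_1/(1-\omega_1)=\gamma_1$. If $F_\pi(\gamma_1)>0$, the later rounds proceed as in the proof above. Otherwise $\gamma_t=\gamma_1$ for all $t$, and no further round is needed.
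\end{proof}

\end{document}
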